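# SHADOWING VERSUS ACCELERATION FOR SPAN METHODS AND SECOND ORDER ADMM FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a smooth strongly convex function has the shadowing property: a run computed with small errors stays near an exact run. We ask whether a substantially faster method can have it too. We consider all methods, possibly adaptive or discontinuous, that move in the span of the observed gradients. Suppose that such a method converges uniformly with a linear rate below $((\kappa-3)/(\kappa+3))^2$, where $\kappa>3$ is the condition number. We show that it has no Lipschitz shadowing constant uniform in the objective and the dimension, even if the exact run may change the initial state and all hidden parameters. If the method is scale invariant, shadowing fails at every scale for a single smooth objective on $\ell^2$. For constant-coefficient methods and flows that are stable on quadratics, we prove in dimension at least four that shadowing for all objectives is equivalent to the circle criterion. The resulting thresholds are $\kappa<6+4\sqrt2$ for Nesterov's method and $\gamma>\sqrt L-\sqrt\mu$ for the second order ADMM flow with friction $\gamma$. With friction $r/t$, $r\ge1$, one exponentially small error can destroy shadowing in these dimensions, for every $\kappa>1$.

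2020 *Mathematics Subject Classification.* Primary 37N40; Secondary 37C50, 90C25.

*Key words and phrases.* Shadowing property, acceleration, first order methods, ADMM flow, circle criterion.

## 1. Introduction

A computer produces only a pseudo-orbit of an optimization method or of its differential equation. The shadowing property says that the computed trajectory is nevertheless close to an exact one, whose initial state may be slightly different.

Jung, Shin and Yun [8] studied this property for the flows that model the alternating direction method of multipliers (ADMM) [6]. For a strongly convex $V$ and a positive definite matrix $\lambda$, they proved eventual shadowing for $\dot X=-\lambda\nabla V(X)$. They disproved it for

$$\ddot X+\gamma(t)\dot X+\lambda\nabla V(X)=0 \tag{1.1}$$

with $\gamma=0$, and left general accelerated methods, including $\gamma(t)=r/t$, for future work. Earlier, Orvieto and Lucchi [13] proved shadowing for gradient descent on strongly convex functions and for the heavy ball method on quadratics. They left the heavy ball method on strongly convex functions open.

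These results suggest a general question: *does acceleration force the loss of shadowing?* The example $\gamma=0$ does not answer it, because that flow conserves energy and does not converge. Eventual shadowing cannot answer it either, since it follows from exponential convergence to a point [8, Lemma 3.3]. We therefore study shadowing of the whole trajectory.

Our main result, Theorem 2.3, gives an affirmative answer for span methods in unrestricted dimension. A span method with uniform Lipschitz shadowing cannot have a rate better than $1-12/\kappa$. Gradient descent has a rate of about $1-2/\kappa$, while accelerated methods have rates $1-c/\sqrt\kappa$. Theorem 2.4 gives an exact criterion for systems with constant coefficients in a fixed dimension $n\ge4$. Theorem 2.6 treats the friction $r/t$.

The closest earlier result is due to Attia and Koren [1], who showed that Nesterov's method can be exponentially sensitive to its initial point. Sensitivity does not by itself exclude shadowing, as Anosov systems show. To exclude shadowing one must rule out *every* nearby exact orbit. Devolder, Glineur and Nesterov [4] studied the accumulation of errors in objective values. The regularized methods of [2, 18] have nearly optimal rates and stable final outputs for a prescribed perturbation size, which is a different requirement from tracing the trajectory. Obstructions to acceleration are also known for larger problem classes [3, 11], for contractive Runge–Kutta schemes [15], and for the heavy ball method [7].

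Several of our tools come from earlier work. Prescribing Hessians near the iterates appears in [1], complex spectra in [3], and rotating planar examples in [7]. Passing from Lipschitz shadowing to bounded solutions of a linear equation is the method of Pilyugin and Tikhomirov [14]. The sufficiency part of Theorem 2.4 is the classical circle criterion [17], applied to optimization in [10]. The number $\sqrt L-\sqrt\mu$ is known as a threshold for contraction [12]. What is new in Theorem 2.4 is that the criterion is necessary for shadowing.

Section 2 contains the definitions and statements. Section 3 proves the main theorem, and Section 4 treats systems with constant coefficients and equation (1.1). A polynomial inequality is proved in the Appendix.

## 2. Preliminary definitions and statements

Fix $0<\mu<L$ and put

$$\kappa=\frac L\mu,\qquad m=\frac{L+\mu}2,\qquad \Delta=\frac{L-\mu}2,\qquad D=\{\zeta\in\mathbb C:|\zeta-m|\le\Delta\}.$$

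Let $E$ be $\mathbb R^n$ or the real space $\ell^2$. We denote by $\mathcal S(E)$ the set of $C^2$ functions $V:E\to\mathbb R$ with $\mu I\preceq\nabla^2V\preceq LI$. The minimizer of $V$ is $x_*$.

**Definition 2.1.** A sequence $(\xi_k)$ is a *$\delta$-pseudo-orbit* of a map $\Phi$ if $\|\xi_{k+1}-\Phi(\xi_k)\|\le\delta$ for all $k\ge0$. It is *$\epsilon$-shadowed* if some orbit $(\xi_k')$ satisfies $\|\xi_k-\xi'_k\|\le\epsilon$ for all $k\ge0$. The map has the *shadowing property* if for each $\epsilon>0$ there is $\delta>0$ for which all $\delta$-pseudo-orbits are $\epsilon$-shadowed. The shadowing is *Lipschitz* if one can take $\epsilon=M\delta$ with a constant $M$. Shadowing *fails at every scale* if, for all $\delta,\epsilon>0$, some $\delta$-pseudo-orbit is not $\epsilon$-shadowed.

For a flow we apply these notions to the time one map. Our vector fields are globally Lipschitz, so any other positive time gives the same notions: join the points of a pseudo-orbit by arcs of the flow and sample again. Thus our convention agrees with [8].

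We next define a general method. It starts from $q$ vectors, such as two consecutive iterates, and from a parameter that stores any other initial data.

**Definition 2.2.** A *span method* on $E$ consists of an integer $q\ge1$, a nonempty set $\Theta$, and rules

$$x_k=F_k\big(\theta,\xi,(v_j,g_j)_{j<k}\big)\in\operatorname{aff}\{\xi^1,\dots,\xi^q\}+\operatorname{span}\{g_0,\dots,g_{k-1}\}, \tag{2.1}$$

where $\theta\in\Theta$, $\xi=(\xi^1,\dots,\xi^q)\in E^q$, $v_j\in\mathbb R$ and $g_j\in E$.

A run is a *$\delta$-pseudo-orbit for $V$* if $v_k=V(x_k)$ and $\|g_k-\nabla V(x_k)\|\le\delta$ for all $k$. It is an *orbit* if $\delta=0$. It is *$\epsilon$-shadowed* if some orbit for $V$, with an arbitrary parameter $\theta'\in\Theta$, satisfies $\|\xi'^i-\xi^i\|\le\epsilon$ and $\|x'_k-x_k\|\le\epsilon$ for all $i$ and $k$.

The method *has rate $\rho\in(0,1)$* if there is $B$ such that every orbit for every $V\in\mathcal S(E)$ satisfies

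$$\|x_k-x_*\|\le B\rho^k\max_i\|\xi^i-x_*\|,\qquad k\ge0. \tag{2.2}$$

It is *scale invariant* if $F_k(\theta,s\xi,(s^2v_j,sg_j)_{j<k})=sF_k(\theta,\xi,(v_j,g_j)_{j<k})$ for all $s>0$.

No regularity of $F_k$ is assumed. The form (2.1) allows momentum, restarts, long steps, line searches, conjugate gradient updates, and quasi-Newton updates started from a scalar matrix. Each trial point counts as an iterate.

Suppose that the method is the iteration of a map on $E^q$ that is Lipschitz in the gradient, and that $x_k$ is a linear function of the state. Then these pseudo-orbits are $O(\delta)$-pseudo-orbits in the sense of Definition 2.1, so the negative conclusions below also hold in that sense.

**Theorem 2.3.** *Let $\kappa>3$, and consider a span method on $\ell^2$ that has a rate*

$$\rho<\Big(\frac{\kappa-3}{\kappa+3}\Big)^2. \tag{2.3}$$

(a) *For every $M>0$ there are a $C^\infty$ function $V\in\mathcal S(\ell^2)$, a number $\delta>0$, and a $\delta$-pseudo-orbit for $V$ that is not $M\delta$-shadowed. The same holds for a method on $\mathbb R^n$ if $n\ge n_0(M,B,q,\rho,\mu,L)$.*

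(b) *If the method on $\ell^2$ is scale invariant, there is a single $C^\infty$ function $V\in\mathcal S(\ell^2)$ for which shadowing fails at every scale.*

The right side of (2.3) exceeds $1-12/\kappa$. Gradient descent with step $1/m$ is a contraction with factor $(\kappa-1)/(\kappa+1)$, so it has uniform Lipschitz shadowing. The threshold is therefore optimal up to an asymptotic factor of six in the number of iterations.

For constant coefficients we can give an exact answer. Let $A$ be a real $q\times q$ matrix, $b$ a real column and $c$ a real row. On $(\mathbb R^n)^q$ consider the map or the flow

$$\xi_{k+1}=A\xi_k+b\nabla V(c\xi_k),\qquad\text{respectively}\qquad\dot\xi=A\xi+b\nabla V(c\xi). \tag{2.4}$$

Put $A_\zeta=A+\zeta bc$. A matrix is *stable* if its spectrum lies in the open unit disc, respectively in the open left half-plane. Stability on quadratic objectives means that $A_\sigma$ is stable for all $\sigma\in[\mu,L]$.

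**Theorem 2.4.** *Assume that $A_\sigma$ is stable for all $\sigma\in[\mu,L]$. Let $n\ge2$ for the map and $n\ge4$ for the flow. The following are equivalent.*

(i) *The system (2.4) has the shadowing property for every $V\in\mathcal S(\mathbb R^n)$.*

(ii) *The matrix $A_\zeta$ is stable for every $\zeta\in D$.*

*If* (ii) *holds, the shadowing is Lipschitz, uniformly in $V$ and $n$. Otherwise shadowing fails at every scale for some $C^\infty$ function $V\in\mathcal S(\mathbb R^n)$.*

The substitution $X=\lambda^{1/2}x$ reduces (1.1) to the case $\lambda=I$, which we assume from now on. For a general $\lambda$, the numbers $\mu$ and $L$ bound $\lambda^{1/2}\nabla^2V\lambda^{1/2}$.

**Corollary 2.5.** (a) *Let $n\ge4$. The flow (1.1) with constant friction $\gamma>0$ has the shadowing property for every $V\in\mathcal S(\mathbb R^n)$ if and only if $\gamma>\sqrt L-\sqrt\mu$.*

(b) *Let $n\ge2$. Nesterov's method*

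$$y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\frac1L\nabla V(y_k),\qquad\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

*has the shadowing property for every $V\in\mathcal S(\mathbb R^n)$ if and only if $\kappa<6+4\sqrt2$.*

For vanishing friction, no condition number is small enough, even if the errors are required to decay rapidly.

**Theorem 2.6.** *Let $\gamma(t)=r/t$ with $r\ge1$, and let $n\ge4$ and $\kappa>1$. There are $a>0$ and a $C^\infty$ function $V\in\mathcal S(\mathbb R^n)$ with the following property. For every sufficiently large integer $K$ there is a curve that solves (1.1) on $[1,\infty)$, except for one velocity jump of size $e^{-aK}$ at time $2K$. In the phase space, every exact solution is farther than $e^{aK}$ from this curve at some integer time in $[K,3K]$.*

## 3. Proof of the main theorem

We first choose a reference orbit whose coefficients cannot change much along nearby orbits. We then alter the Hessian in a plane orthogonal to this orbit. Shadowing will force a certain polynomial to be small on a complex disc, and this is incompatible with (2.3).

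We identify a Euclidean plane with $\mathbb C$. For $\zeta\in\mathbb C$ and $y\ne0$, define

$$H[\zeta,y]w=mw+(\zeta-m)\frac y{\bar y}\,\bar w. \tag{3.1}$$

This real-linear operator is symmetric, has the eigenvalues $m\pm|\zeta-m|$, and sends $y$ to $\zeta y$.

Let $\mathcal S^\circ(E)$ be the set of $C^\infty$ functions whose Hessians all have spectrum in one compact subinterval of $(\mu,L)$. Let $\phi$ be a bump function equal to one near a point $p$. Adding $\phi(x)\langle e,x-p\rangle$ with $e$ small keeps a function in $\mathcal S^\circ(E)$, preserves its value at $p$, and changes its gradient there by $e$. We call this *tilting near $p$*. The next lemma changes the Hessian.

**Lemma 3.1.** *Let $U,V\in\mathcal S^\circ(E)$ have the same value and gradient at $p$, and let $R>0$. Then $\mathcal S^\circ(E)$ contains*

(i) *a function equal to $U$ near $p$ and to $V$ for $\|x-p\|\ge R$;*

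(ii) *a function equal to $U$ for $\|x-p\|\le R$ and to $V$ outside a bounded set.*

*Each has the form $V+\vartheta(U-V)$, where $\vartheta$ depends only on $p$, $R$ and a compact subinterval of $(\mu,L)$ containing the spectra of both Hessians.*

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\vartheta(x)=\chi(1+\eta\log(\|x-p\|/R))$ in case (i), and $\vartheta(x)=\chi(\eta\log(\|x-p\|/R))$ in case (ii). For $0<\eta\le1$,

$$\|\nabla\vartheta\|\le\frac{C\eta}{\|x-p\|},\qquad\|\nabla^2\vartheta\|\le\frac{C\eta}{\|x-p\|^2}. \tag{3.2}$$

Also $|U-V|\le L\|x-p\|^2$ and $\|\nabla(U-V)\|\le L\|x-p\|$. Hence the new Hessian is $\vartheta\nabla^2U+(1-\vartheta)\nabla^2V+O(\eta L)$. It remains to take $\eta$ small. □

We also need the following inequality, which is proved in the Appendix.

**Lemma 3.2.** *Let $\kappa>3$, and let $P$ be a polynomial of degree at most $T$. If $|P|\le C$ on $D$ and $|P|\le C\rho^T$ on $[\mu,L]$, then*

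$$|P(0)|\le C\Big[\rho\Big(\frac{\kappa+3}{\kappa-3}\Big)^2\Big]^{T/3}.$$

Now fix a method as in Theorem 2.3 and a number $M>0$. Choose $0<\Delta'<\Delta$ so close to $\Delta$ that, with $\mu'=m-\Delta'$ and $L'=m+\Delta'$, the ratio $\kappa'=L'/\mu'$ exceeds $3$ and satisfies (2.3) in place of $\kappa$. Let $D'$ be the closed disc with diameter $[\mu',L']$.

Let $T$ be a large even integer, and consider the Chebyshev nodes

$$\sigma_l=m+\Delta'\cos\frac{(2l+1)\pi}{2T+2},\qquad0\le l\le T.$$

Note that $\sigma_{T/2}=m$. Split $E=E_1\oplus E_2$ orthogonally, where $E_1$ has an orthonormal basis $u_{li}$ ($0\le l\le T$, $1\le i\le q$) and $\dim E_2\ge q+T+2$. Let $\Pi$ be the orthogonal projection onto $E_2$.

We call an orbit *admissible* if its objective has the form

$$V(x)=\frac12\sum_{l,i}\sigma_l\langle x,u_{li}\rangle^2+\psi(\Pi x),\qquad\psi\in\mathcal S^\circ(E_2),\quad\psi(0)=0,\quad\nabla\psi(0)=0,$$

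and its initial vectors satisfy

$$\Big\|\xi^i-\sum_lu_{li}\Big\|<\frac1{2q},\qquad1\le i\le q. \tag{3.3}$$

The parameter $\theta$ is arbitrary. The *profile* of an admissible orbit is $(d_0,\dots,d_T)$, where

$$d_k=\dim\operatorname{span}\{\Pi\xi^1,\dots,\Pi\xi^q,\Pi g_0,\dots,\Pi g_{k-1}\}.$$

There are finitely many profiles. Take the lexicographically largest one, and put $J=\{k<T:d_{k+1}>d_k\}$. Since (3.3) is an open condition, $d_0=q$.

**Lemma 3.3.** *In every admissible orbit with the largest profile, each $x_k$ with $k<T$ and $k\notin J$ repeats an earlier iterate. Consequently there are unique real coefficients such that*

$$x_k=\sum_ib_{ki}\xi^i+\sum_{j\in J,\,j<k}h_{kj}g_j,\qquad\sum_ib_{ki}=1,\qquad0\le k\le T. \tag{3.4}$$

*The points $\Pi x_k$, $0\le k\le T$, are nonzero, and those with $k\in J$ are distinct.*

*Proof.* The vectors $\Pi\xi^i$ and $\Pi g_j$, $j\in J$, are linearly independent. Suppose that the first assertion holds for all indices below $k$. Then (2.1) gives (3.4) up to $k$. The projection $\Pi$ is injective on the span of the vectors occurring there, and $\Pi x_k\ne0$ because $\sum_ib_{ki}=1$.

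If $k<T$ and $x_k$ is a new point, it follows that $\Pi x_k$ differs from $0,\Pi x_0,\dots,\Pi x_{k-1}$. Tilt $\psi$ in a small ball around $\Pi x_k$ so that $\Pi g_k$ lies outside the span defining $d_k$. The resulting orbit is admissible and has the same $x_0,\dots,x_k$ and $d_0,\dots,d_k$. Maximality forces $d_{k+1}=d_k+1$, so $k\in J$. This completes the induction.

Finally, the points $\Pi x_j$, $j\in J$, are distinct because the gradients of $\psi$ at these points are linearly independent. □

Fix one such orbit as the *reference orbit*, and set $h_{kj}=0$ for $j\notin J$. For $\alpha\in\mathbb C^q$ and complex sequences $\boldsymbol\zeta=(\zeta_j)_{j<T}$ and $e=(e_j)_{j<T}$, define $y=Y(\boldsymbol\zeta;\alpha,e)$ recursively by

$$y_k=\sum_ib_{ki}\alpha_i+\sum_{j<k}h_{kj}(\zeta_jy_j+e_j),\qquad0\le k\le T. \tag{3.5}$$

A scalar in place of $\boldsymbol\zeta$ denotes a constant sequence. All these sequences carry the maximum norm.

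Fix $l$ and $k$, and write $Y(\sigma_l;\alpha,0)_k=\sum_ip_i\alpha_i$. By (3.4),

$$\langle x_k,u_{lj}\rangle=\sum_ip_i\langle\xi^i,u_{lj}\rangle.$$

By (3.3), this differs from $p_j$ by at most $\|p\|_\infty/2$. Hence $\|p\|_\infty\le2\|x_k\|$. Since $x_*=0$, the rate (2.2) gives

$$|Y(\sigma_l;\alpha,0)_k|\le B_T\rho^k\|\alpha\|_\infty,\qquad B_T=2qB(\sqrt{T+1}+1). \tag{3.6}$$

Next we construct the pseudo-orbits. Choose a plane $W\subset E_2$ orthogonal to all $\xi^i$ and all $g_j$, $j<T$, and identify it with $\mathbb C$. It is also orthogonal to $x_0,\dots,x_T$. For $j\in J$, take a symmetric operator $H_j$ on $W$ with spectrum in $[\mu',L']$, and a vector $e_j\in W$ with $|e_j|\le1$. Extend $H_j$ by $mI$ on the orthogonal complement of $W$ in $E_2$.

Apply Lemma 3.1(i) and then tilting, in disjoint balls around the points $p_j=\Pi x_j$, $j\in J$, that avoid the origin. For small $\delta$ we obtain $\psi_\delta\in\mathcal S^\circ(E_2)$ with

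$$\psi_\delta(z)=\psi(p_j)+\langle\nabla\psi(p_j)+\delta e_j,z-p_j\rangle+\tfrac12\langle H_j(z-p_j),z-p_j\rangle \tag{3.7}$$

near each $p_j$. The neighborhoods and the compact interval containing the Hessian spectra can be taken independent of $\delta$.

Let $V_\delta$ be the corresponding objective. Up to time $T$, the reference orbit is a $\delta$-pseudo-orbit for $V_\delta$. We shall refute the following statement for large $T$.

**(S)** For every choice of $(H_j,e_j)_{j\in J}$ there are arbitrarily small $\delta>0$ for which some orbit for $V_\delta$ $M\delta$-shadows the reference orbit up to time $T$.

**Lemma 3.4.** *Assume* (S). *If all $\zeta_j\in D'$ and $\|e\|_\infty\le1$, there is $\alpha\in\mathbb C^q$ with*

$$\|\alpha\|_\infty\le M,\qquad\|Y(\boldsymbol\zeta;\alpha,e)\|_\infty\le M.$$

*Proof.* First fix operators $H_j$ as above, and mark the shadowing orbits by primes. As $\delta\to0$ along the sequence given by (S), we have $\xi'\to\xi$, $x'_k\to x_k$ for $k\le T$, and $g'_k\to g_k$ for $k<T$. For small $\delta$ the primed orbit is therefore admissible, and $d'_k\ge d_k$ for every $k$. By maximality it has the same profile.

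Lemma 3.3 thus applies to the primed orbit with the same set $J$. By linear independence, its coefficients converge to $b_{ki}$ and $h_{kj}$. This holds regardless of the parameters $\theta'$.

Project the primed version of (3.4) onto $W$ and divide by $\delta$. The projections of $\xi'^i/\delta$ and $x_k'/\delta$ are bounded by $M$. Using (3.7) and passing to a subsequence, we obtain a solution of

$$y_k=\sum_ib_{ki}\alpha_i+\sum_{j\in J,\,j<k}h_{kj}(H_jy_j+e_j),\qquad\|\alpha\|_\infty\le M,\quad\|y\|_\infty\le M. \tag{3.8}$$

It remains to replace $H_j$ by $\zeta_j$. Let $\mathcal Y(H)$ be the set of solutions $(\alpha,y)$ of (3.8). Let $\mathcal H(y)$ be the set of families of symmetric operators with spectrum in $[\mu',L']$ such that $H_jy_j=\zeta_jy_j$ for $j\in J$. This set is nonempty by (3.1); when $y_j=0$, take $H_j=mI$.

The correspondence

$$((\alpha,y),H)\longmapsto\mathcal Y(H)\times\mathcal H(y)$$

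acts on a compact convex subset of a finite-dimensional space. It has a closed graph and nonempty convex values. By Kakutani's theorem [9] it has a fixed point, which gives the required solution of (3.5). □

Lemma 3.4 controls only one solution for each error sequence. We now use convergence to control all solutions.

**Lemma 3.5.** *Assume* (S). *For all $\zeta\in D'$ and $\alpha\in\mathbb C^q$,*

$$\|Y(\zeta;\alpha,0)\|_\infty\le\exp(C\log^2T)\,\|\alpha\|_\infty,$$

*where $C$ depends only on $M,B,q,\rho,\mu,L$.*

*Proof.* For an integer $t\ge0$, let $\boldsymbol\zeta^t$ equal $m$ at the indices $j<t$ and $\zeta$ at the others. Let $\Gamma_t$ be the norm of the linear map $e\mapsto Y(\boldsymbol\zeta^t;0,e)$. With $y^\alpha=Y(m;\alpha,0)$, we have

$$Y(\boldsymbol\zeta^t;\alpha,0)=y^\alpha+Y\big(\boldsymbol\zeta^t;0,(\boldsymbol\zeta^t-m)y^\alpha\big).$$

Hence (3.6) yields

$$\|Y(\boldsymbol\zeta^t;\alpha,0)\|_\infty\le B_T(1+\Delta\rho^t\Gamma_t)\|\alpha\|_\infty. \tag{3.9}$$

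Since $Y(\boldsymbol\zeta^t;0,e)=Y(\boldsymbol\zeta^t;\alpha,e)-Y(\boldsymbol\zeta^t;\alpha,0)$, Lemma 3.4 gives

$$\Gamma_t\le M+MB_T(1+\Delta\rho^t\Gamma_t).$$

Let $s\ge0$ be the least integer with $MB_T\Delta\rho^s\le1/2$. Then $s=O(\log T)$ and $\Gamma_s\le2M(1+B_T)$.

Now let $1\le t\le s$ and $y=Y(\boldsymbol\zeta^{t-1};0,e)$ with $\|e\|_\infty\le1$. If $t>T$, then $\boldsymbol\zeta^{t-1}=\boldsymbol\zeta^t$. Otherwise $y$ solves the system for $\boldsymbol\zeta^t$ with the additional error $(\zeta-m)y_{t-1}$ at the index $t-1$. The value $y_{t-1}$ is the same as for $\boldsymbol\zeta^s$, so $|y_{t-1}|\le\Gamma_s$. In both cases $\Gamma_{t-1}\le\Gamma_t(1+\Delta\Gamma_s)$. Therefore

$$\Gamma_0\le\Gamma_s(1+\Delta\Gamma_s)^s\le\exp(O(\log^2T)).$$

The assertion follows from (3.9) with $t=0$. □

*Proof of Theorem 2.3.* (a) Assume (S), and put

$$P(\zeta)=Y(\zeta;(1,\dots,1),0)_T.$$

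This is a polynomial of degree at most $T$, and $P(0)=\sum_ib_{Ti}=1$. Lemma 3.5 gives $|P|\le e^{o(T)}$ on $D'$.

Expand $P$ in the Chebyshev polynomials of $[\mu',L']$. By discrete orthogonality, each coefficient has modulus at most $2\max_l|P(\sigma_l)|$. Hence (3.6) gives $|P|\le2(T+1)B_T\rho^T$ on $[\mu',L']$. Lemma 3.2, applied with $\mu'$ and $L'$, now yields

$$1\le e^{o(T)}\Big[\rho\Big(\frac{\kappa'+3}{\kappa'-3}\Big)^2\Big]^{T/3}.$$

This is false for some $T$ that depends only on $M,B,q,\rho,\mu,L$.

Thus, for some $(H_j,e_j)$ and *all* sufficiently small $\delta$, the reference orbit is not $M\delta$-shadowed up to time $T$ by any orbit for $V_\delta$. Continue it with exact gradients of $V_\delta$ to obtain an infinite pseudo-orbit. The construction needs only $q(T+1)+q+T+2$ dimensions.

(b) For each positive integer $N$, carry out the construction with $M=N^2$. The points $x_0,\dots,x_T$ are nonzero. For small $\delta$, the closed balls of radius $M\delta$ around them lie in the interior of a fixed annulus centered at the origin. The failure of shadowing depends only on the restriction of $V_\delta$ to this annulus.

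Apply both parts of Lemma 3.1 at the origin. Without changing $V_\delta$ on the annulus, we may arrange that it equals $m\|x\|^2/2$ outside a larger annulus $\{R_1\le\|x\|\le R_2\}$. Here $R_1>0$ and $R_2$ are independent of $\delta$.

Put $s=1/(N\delta)$ and $V^N(x)=s^2V_\delta(x/s)$. By scale invariance, $V^N$ has a finite $(1/N)$-pseudo-orbit that is not $N$-shadowed. Since $\delta$ can be arbitrarily small, we can choose it successively for $N=1,2,\dots$ so that the annuli $\{sR_1\le\|x\|\le sR_2\}$ are disjoint and tend to infinity.

Let $V$ equal $V^N$ on the $N$th annulus and $m\|x\|^2/2$ elsewhere. Then $V$ is a $C^\infty$ function in $\mathcal S(\ell^2)$. For every $N$ it has a $(1/N)$-pseudo-orbit that is not $N$-shadowed. □

## 4. Shadowing thresholds for momentum methods and second order ODEs

We first show how to realize countably many linear obstructions by one objective. In the flow (2.4) we temporarily allow $A$ to depend smoothly on time. Let $\Phi_k^V$ be the transition map from time $k$ to time $k+1$.

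An *obstruction* consists of integers $t_0<t_1$, a number $N>0$, vectors $f_k\in\mathbb C^q$, and a smooth family of symmetric operators $H_t$ on $\mathbb C$. The operators are defined for $t$ near $[t_0,t_1]$ and have spectrum in $(\mu,L)$. We require that

$$\eta_{k+1}=\Psi_k\eta_k+f_k,\qquad t_0\le k<t_1, \tag{4.1}$$

have no solution with $\|\eta_k\|\le N$ for all $t_0\le k\le t_1$. Here $\Psi_k$ is the transition map of (2.4) on $\mathbb C^q$ when $\nabla V(x)$ is replaced by $H_tx$.

**Lemma 4.1.** *Let $n\ge2$ for the map and $n\ge4$ for the flow. Suppose that, for some $\sigma\in(\mu,L)$, the system with $\nabla V(x)=\sigma x$ has a solution $\xi^\circ(t)\in\mathbb C^q$ such that $|c\xi^\circ(t)|$ is positive and strictly decreasing. For the flow, suppose that this modulus has negative derivative.*

*Then for any sequence of obstructions there is a $C^\infty$ function $V\in\mathcal S(\mathbb R^n)$ such that each obstruction gives a pseudo-orbit on $[t_0,t_1]$, with errors of size $\|f_k\|$, that is not $N$-shadowed on this interval.*

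*Proof.* Consider one obstruction, and place $x^\circ(t)=c\xi^\circ(t)$ in the first coordinate plane. We construct $U\in\mathcal S^\circ(\mathbb R^n)$ and a plane $W$ with these properties:

- $U(x)-\sigma\|x\|^2/2$ has compact support that avoids the origin;
- $\nabla U(x^\circ(t))=\sigma x^\circ(t)$ at all times of the system in $[t_0,t_1]$;
- at these times, $\nabla^2U(x^\circ(t))$ equals $H_t$ on $W$ and $\sigma I$ on $W^\perp$.

For the map, the points $x^\circ(k)$ are distinct and nonzero. Take any plane $W$ and apply Lemma 3.1(i) at each of them.

For the flow, write $x=(u,v)\in\mathbb C\times\mathbb R^{n-2}$. Let $W$ be a plane in the second factor, and let $y$ be the component of $v$ in $W$. The equation $|x^\circ(t(u))|=|u|$ defines a smooth function $t(u)$ near the arc $x^\circ([t_0,t_1])$. Put

$$U(x)=\frac\sigma2\|x\|^2+\frac12\chi(u)\vartheta(v)\big\langle(H_{t(u)}-\sigma I)y,y\big\rangle.$$

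Here $\chi$ takes values in $[0,1]$, equals one near the arc, and is supported in a small neighborhood of it. The function $\vartheta$ is the cutoff of Lemma 3.1(i) with $p=0$ and $R=\eta$.

By (3.2), all terms of the Hessian containing a derivative of $\vartheta$ or a $u$-derivative of the second summand are $O(\eta)$. The remaining terms form a convex combination of $\sigma I$ and $H_{t(u)}\oplus\sigma I$. So $U$ has the required properties for small $\eta$.

Now let $U_s(x)=s^2U(x/s)$, so that $\Phi_k^{U_s}(\xi)=s\Phi_k^U(\xi/s)$. Regard $f_k$ as an element of $W^q$, and define

$$\xi_{t_0}=s\xi^\circ(t_0),\qquad\xi_{k+1}=\Phi^{U_s}_k(\xi_k)+f_k.$$

The gradients are $L$-Lipschitz. Hence on $[t_0,t_1]$ this pseudo-orbit, and every orbit starting within $N$ of it, stay at a distance from $s\xi^\circ$ that is bounded independently of $s$.

Suppose that orbits $\xi'$ $N$-shadow it for a sequence $s\to\infty$. A subsequence of the differences $\xi_k-\xi'_k$ then converges to a solution of

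$$\eta_{k+1}=D\Phi^U_k(\xi^\circ(k))\eta_k+f_k$$

bounded by $N$. Its projection onto $W^q$ solves (4.1), a contradiction. So the pseudo-orbit is not $N$-shadowed for any large $s$.

Choose an open annulus, bounded and bounded away from the origin, that contains the arc and the support of $U-\sigma\|\cdot\|^2/2$. For large $s$, all the trajectories just considered evaluate the gradient only in the dilation of this annulus by $s$. Choose the scales successively so that the annuli of the different obstructions are disjoint and tend to infinity. Let $V$ equal the corresponding $U_s$ on each annulus, and $\sigma\|x\|^2/2$ elsewhere. □

*Proof of Theorem 2.4.* Write $\partial$ for the unit circle in the case of the map, and for the imaginary axis in the case of the flow.

Assume (ii), and put $G_m(z)=c(z-A_m)^{-1}b$. If $|G_m(z)|\ge1/\Delta$ at some $z\in\partial$, then $z$ is an eigenvalue of $A_\zeta$ for $\zeta=m+1/G_m(z)\in D$. Hence $\Delta\sup_\partial|G_m|<1$. For small $a>0$, the supremum $g$ of $|G_m|$ on $|z|=e^{-a}$, respectively on $\operatorname{Re}z=-a$, still satisfies $\Delta g<1$. We take $a$ so small that the spectrum of $A_m$ lies strictly on the stable side of this contour.

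The difference $\eta$ of two orbits satisfies the linear system with right side $A_m\eta+bp$, where $\|p\|\le\Delta\|c\eta\|$. Let $\|p\|_{a,t}$ be the $\ell^2$ or $L^2$ norm of $e^{a\tau}p(\tau)$ on $[0,t]$. Plancherel's theorem and causality give

$$\|c\eta\|_{a,t}\le C\|\eta(0)\|+g\|p\|_{a,t}.$$

Thus $\|p\|_{a,t}\le C'\|\eta(0)\|$, and variation of constants gives $\|\eta(t)\|\le C''e^{-at}\|\eta(0)\|$. For a $\delta$-pseudo-orbit of the time one map $\Phi$, we conclude that

$$\|\xi_k-\Phi^k(\xi_0)\|\le\sum_{j=1}^k\|\Phi^{k-j}(\xi_j)-\Phi^{k-j}(\Phi(\xi_{j-1}))\|\le\frac{C''\delta}{1-e^{-a}}.$$

This proves uniform Lipschitz shadowing.

Now assume that (ii) fails. With $G(z)=c(z-A)^{-1}b$ we have

$$\det(z-A_\zeta)=\det(z-A)\,(1-\zeta G(z)).$$

The spectrum of $A_\zeta$ depends on $\zeta$, so $G\not\equiv0$. Since $G(\infty)=0$, the function $G$ is not constant. Hence there are $\sigma\in(\mu,L)$ and $z_0\ne0$ outside the spectrum of $A$ with $\sigma G(z_0)=1$. The vector $v_0=\sigma(z_0-A)^{-1}b$ satisfies $A_\sigma v_0=z_0v_0$ and $cv_0=1$. As $A_\sigma$ is stable, the solution $z_0^kv_0$, respectively $e^{z_0t}v_0$, satisfies the hypothesis of Lemma 4.1.

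By continuity of the spectrum, some $\zeta\in D$ gives an eigenvalue of $A_\zeta$ on $\partial$. Write it as $e^{i\omega}$, respectively $i\omega$, and let $v$ be an eigenvector. Since $A_m$ is stable, $cv\ne0$, and we normalize $cv=1$. Put

$$H_t=H[\zeta,e^{i\omega t}].$$

Then $H_t(e^{i\omega t}w)=e^{i\omega t}H_0w$, so the substitution $\eta=e^{i\omega t}w$ makes the linear system autonomous. Its time one map $\mathcal A$ is real-linear and fixes $v$, because $e^{i\omega t}v$ is a solution. Consequently the real transpose of $\mathcal A$ fixes a unit vector $\nu$.

For a positive integer $N$, let $f_k=e^{i\omega(k+1)}\nu/N$. Then (4.1) becomes $w_{k+1}=\mathcal Aw_k+\nu/N$, and

$$\langle\nu,w_K\rangle-\langle\nu,w_0\rangle=K/N.$$

For $K>2N^2$, no solution is bounded by $N$ on $[0,K]$. By compactness this remains true if, keeping $\omega$, $K$ and $f_k$ fixed, we move $\zeta$ slightly into the interior of $D$. The spectrum of $H_t$ then lies in $(\mu,L)$.

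We have obtained, for every $N$, an obstruction with errors $1/N$ and tolerance $N$. Lemma 4.1 gives one $V$ for which shadowing fails at every scale. □

*Proof of Corollary 2.5.* In both cases the characteristic equations below show that the system is stable for real $\zeta\in[\mu,L]$. Since $D$ is connected, condition (ii) fails exactly when some $\zeta\in D$ gives an eigenvalue on $\partial$.

(a) The characteristic equation is $z^2+\gamma z+\zeta=0$. The root $z=i\omega$ corresponds to $\zeta=\omega^2-i\gamma\omega$. This point lies in $D$ if and only if

$$(\omega^2-\mu)(\omega^2-L)+\gamma^2\omega^2\le0.$$

Such an $\omega$ exists if and only if

$$\gamma^2\le\max_{\omega\ne0}\Big(L+\mu-\omega^2-\frac{\mu L}{\omega^2}\Big)=(\sqrt L-\sqrt\mu)^2.$$

(b) The characteristic equation is $z^2=w((1+\beta)z-\beta)$, where $w=1-\zeta/L$. The number $w$ ranges over the disc with diameter $[0,4\beta/(1+\beta)^2]$. A nonzero $w$ lies in this disc if and only if $\operatorname{Re}(1/w)\ge(1+\beta)^2/(4\beta)$. For $z=e^{i\omega}$ and $u=\cos\omega$,

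$$\operatorname{Re}(1/w)=\beta+(1+\beta)u-2\beta u^2.$$

The maximum over real $u$ is $\beta+(1+\beta)^2/(8\beta)$, attained at $u=(1+\beta)/(4\beta)$. It reaches the required level exactly when $8\beta^2\ge(1+\beta)^2$. In that case the maximizing $u$ lies in $(0,1/\sqrt2\,]$, so it is a cosine. The last inequality is equivalent to $\sqrt\kappa\ge2+\sqrt2$, that is, $\kappa\ge6+4\sqrt2$. □

*Proof of Theorem 2.6.* Put $\nu=(r-1)/2\ge0$. The equation $\ddot x+(r/t)\dot x+mx=0$ has the solution

$$x^\circ(t)=t^{-\nu}(J_\nu+iY_\nu)(\sqrt m\,t),$$

where $J_\nu$ and $Y_\nu$ are the Bessel functions. By Nicholson's formula [16, §§13.73–13.74], $J_\nu^2+Y_\nu^2$ is positive and has negative derivative on $(0,\infty)$. So Lemma 4.1 applies with $\sigma=m$.

On a neighborhood of $[K,3K]$, define

$$\varphi(t)=i\sqrt m\,t-3a\sqrt{1+(t-2K)^2},\qquad y(t)=t^{-r/2}e^{\varphi(t)}.$$

Then $\ddot y+(r/t)\dot y+\zeta(t)y=0$, where

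$$\zeta(t)=-\ddot\varphi-\dot\varphi^2+\frac{r(r-2)}{4t^2}=m+O(a)+O(K^{-2}).$$

Fix $a>0$ small and let $K$ be large, so that $|\zeta(t)-m|<\Delta$. With $H_t=H[\zeta(t),y(t)]$, the function $y$ solves

$$\ddot\eta+\frac rt\dot\eta+H_t\eta=0.$$

Since $H_t$ is symmetric, the Wronskian $t^r(\langle\dot\eta,y\rangle-\langle\eta,\dot y\rangle)$ is constant along every solution $\eta$.

Insert one velocity jump of size $e^{-aK}$ in the direction of $y(2K)$ at time $2K$. It changes the Wronskian by $(2K)^{r/2}e^{-3a}e^{-aK}$. If $\|(\eta,\dot\eta)\|\le e^{aK}$ at the times $K$ and $3K$, then the Wronskian is $O(K^{r/2}e^{-2aK})$ at both. For large $K$ this is impossible.

Thus each large $K$ gives an obstruction on $[K,3K]$ with $N=e^{aK}$. Apply Lemma 4.1, and extend each resulting pseudo-orbit to $[1,\infty)$ by exact solutions. □

## 5. Conclusion

For span methods in unrestricted dimension, uniform Lipschitz shadowing allows only a constant factor of improvement over gradient descent as $\kappa\to\infty$. Adaptivity and freedom in the initial state or the parameters do not change this. For constant coefficients, the circle criterion describes exactly when shadowing holds for all objectives, in the dimensions stated in Theorem 2.4.

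We do not claim that the constant in (2.3) is optimal. Theorem 2.3 does not cover adaptive methods in a fixed small dimension, methods that leave the span of the gradients, or methods with proximal oracles, such as the ADMM iteration itself. The threshold for the damped flow in dimensions at most three is also not determined here.

## 6. Appendix

*Proof of Lemma 3.2.* The maximum principle, applied to $P(\zeta)/(\zeta-m)^T$ outside $D$, gives

$$|P(\zeta)|\le C\max\{1,|\zeta-m|/\Delta\}^T,\qquad\zeta\in\mathbb C.$$

Substitute $\zeta=(\mu+Ls)/(1+s)$, so that $\zeta-m=\Delta(s-1)/(s+1)$. The function $Q(s)=P(\zeta(s))$ is holomorphic on the disc $|s|\le3/\kappa<1$. On this disc,

$$|Q|\le C\Big(\frac{\kappa+3}{\kappa-3}\Big)^T,$$

while $|Q|\le C\rho^T$ on the radius $[0,3/\kappa]$. The point $\zeta=0$ corresponds to $s=-1/\kappa$.

Remove this radius from the disc. The map $z=\sqrt{\kappa s/3}$ sends the slit disc to the upper half of the unit disc, and $-1/\kappa$ to $i/\sqrt3$. The harmonic measure of the semicircle is $\frac2\pi\arg\frac{1+z}{1-z}$, which equals $2/3$ at this point. Since $\log|Q|$ is subharmonic, the two-constant theorem [5, §4.3] yields

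$$\log|P(0)|\le\log C+\frac T3\log\rho+\frac{2T}3\log\frac{\kappa+3}{\kappa-3}.\qquad\square$$
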